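\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\beq{\begin{equation}}
\def\eeq{\end{equation}}
\def\rd{{\rm d}}
\def\ri{{\rm i}}
\def\al{\alpha}
\def\si{\sigma}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cD{{\cal D}'_+}

\begin{document}
\begin{center}
{\bf \Large The Limiting Distribution\\[2mm] of Meissner's Tail Sensitive Test\\[2mm] Satisfies No Algebraic Differential Equation}\\[1.1cm]

\begin{minipage}[t]{11cm}
{\footnotesize
We show that the limiting null distribution of Meissner's test satisfies no algebraic differential equation, for any value of its parameter and even if the coefficients are arbitrary functions meromorphic in the plane. The same holds, outside a countable set of times, for every driftless subordinator whose L\'evy density is meromorphic in the plane and has a pole other than the origin. For finite samples we find all cases in which the null distribution can be expressed by quadratures.
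}
\end{minipage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\noindent
A statistical test is easiest to use when the cumulative distribution function (CDF) of its statistic is a known function, and usually this function becomes simpler when the sample grows. For example, the Kolmogorov statistic has the limiting CDF
\beq
\sum_{j=-\infty}^{\infty}(-1)^j e^{-2j^2x^2}
\eeq
which is a theta constant and so, by a theorem of Jacobi, solves an algebraic differential equation of the third order. Meissner \cite{M} introduced a test with greater sensitivity to the tails and found its limiting CDF as a Fourier integral. He stated, without proof, that the integral has no closed form, and evaluated the first terms of an expansion. We would like to ask whether the statement is true, or whether some value of the parameter hides a formula in theta, hypergeometric or Painlev\'e functions. We show that there is no such value, and that the reason applies to a large class of infinitely divisible distributions.

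Meissner's limiting law also describes the logarithm of the clade size in the critical beta-splitting random tree \cite{AJ}. Few subordinators have explicit distributions; several families were constructed in \cite{BKKK}, but we know of no earlier theorem excluding algebraic differential equations for the laws considered here. A question of the same kind was asked about implied volatility by Gerhold \cite{G}, who excluded linear equations with polynomial coefficients. H\"older's theorem on the $\Gamma$ function and its modern extensions \cite{ADH} rest on difference equations. In our problem such an equation holds for the Laplace transform, and this does not decide anything about the CDF, since a ratio of $\Gamma$ functions can be the transform of an elementary density. We use monodromy instead, a classical obstruction to solvability by quadratures \cite{Kh}. Two ingredients of the proof have known sources. The jump formula of Section 3 is an instance of \'Ecalle's calculus of singularities of convolutions \cite{MS}, although we derive it directly. The linearization of an equation of least degree in Section 4 is a standard device, recently applied by Wang and Zhong \cite{WZ} to the jumps of Borel sums.

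\section{The result}
For a sample $x_1,\ldots,x_n$ from a continuous CDF $F$ and for $a>0$, the statistic of \cite{M} is
\beq
A=-\frac{a}{n}\sum_{i=1}^n\ln\left(1-F(x_i)^a\right)
\eeq
We put $\al=a/n$ and $Y=A/\al$. Then
\beq
\langle e^{-sY}\rangle=\left(\frac{\Gamma(1+1/a)\,\Gamma(1+s)}{\Gamma(1+1/a+s)}\right)^n
\ \longrightarrow\ \exp\left(-\frac{\gamma+\psi(1+s)}{\al}\right)
\label{lap}
\eeq
when $a,n\to\infty$ with $\al$ fixed. As in \cite{M}, the CDF of $A$ is denoted by $G_a(n;\si)$ and its limit by $G_\infty(\al;\si)$.

We call an analytic function $f$ {\it differentially algebraic} if
\beq
P\big(y;f,f',\ldots,f^{(M)}\big)=0
\label{ade}
\eeq
for some nonzero polynomial $P$ in $f,\ldots,f^{(M)}$ whose coefficients are {\it arbitrary functions of $y$ meromorphic in the whole plane}. This is much more generous than the usual definition, which has polynomial coefficients. The class contains $\Gamma(y)$, $\psi(y)$ and $\zeta(y)$. It is closed under arithmetic operations, differentiation, integration, and substitution into algebraic, elementary, Bessel, hypergeometric, elliptic or Painlev\'e functions.

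\medskip\noindent
{\bf Theorem 1.} {\it For every $\al>0$ the function $\si\mapsto G_\infty(\al;\si)$ is not differentially algebraic on any interval of the positive axis. Neither is its density.}

\medskip
To state the general result, let $k$ be meromorphic in the plane, finite and nonnegative on $[0,\infty)$, with $\int_1^\infty k(x)\,\rd x/x<\infty$. For $t>0$ let $G_t(y)$, $y>0$, be the CDF of the variable $Y_t\ge0$ defined by
\beq
\langle e^{-sY_t}\rangle=\exp\left(-t\int\limits_0^\infty\left(1-e^{-sx}\right)\frac{k(x)}{x}\,\rd x\right)
\label{levy}
\eeq
Thus $Y_t$ is the driftless subordinator with L\'evy density $k(x)/x$. The limit in (\ref{lap}) is the case
\beq
k(x)=\frac{x}{e^x-1},\qquad t=\frac1\al,\qquad G_\infty(\al;\si)=G_t(\si/\al)
\label{kM}
\eeq

\medskip\noindent
{\bf Theorem 2.} {\it Let $k$ be as above and $\N=\{1,2,\ldots\}$.

(a) If $k$ is entire, then $G_t(y)$ is $y^{tk(0)}$ times an entire function, and so it is differentially algebraic for every $t$.

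(b) If $k$ has a pole, there is $t_0>0$ such that $G_t$ can be differentially algebraic only if $t\in t_0\N$ or $tk(0)\in\Q\setminus\Z$.

(c) If $k$ has a pole and all its poles are simple, the second possibility in (b) can be replaced by $tk(0)\in\frac12+\Z$.

(d) If $k(x)/x$ is a rational probability density, then $G_t$ is not differentially algebraic for any $t$.}

\medskip
Part (d) covers, for example, compound Poisson sums of half-Cauchy variables, or of Pareto variables with density $m(1+x)^{-m-1}$, $m\in\N$. Exceptional times in (b) and (c) do occur, as we show in Section 6. There we also prove that $G_a(n;\si)$ is always differentially algebraic, and that it can be expressed by quadratures exactly when $n=1$ or $1/a\in\N$.

\section{Properties of the distribution}
We fix $t$ and write
$$
G=G_t,\qquad \theta=tk(0),\qquad \lambda=e^{2\pi\ri\theta}
$$
A hat denotes the Laplace transform. Convolution of analytic functions is taken along the segment from $0$, and $\exp_*f=\delta+\sum_{j\ge1}f^{*j}/j!$. Multiplication by the variable is a derivation with respect to convolution.

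\medskip\noindent
{\it Continuation.} Let $D$ be the plane cut along the rays $[1,\infty)\rho$, where $\rho$ runs over the poles of $k$. The function $r_0(x)=t\,(k(x)-k(0)e^{-x})/x$ is holomorphic in $D$ and integrable on $(0,\infty)$. The right side of (\ref{levy}) equals $(1+s)^{-\theta}e^{\hat r_0(s)-\hat r_0(0)}$, so that
\beq
G=e^{-\hat r_0(0)}\,(\exp_*r_0)*H_\theta
\label{series}
\eeq
Here $H_\theta$ is the CDF of the gamma law with shape $\theta$ (with $H_0=1$), which is $y^\theta$ times an entire function. On a compact star-shaped subset of $D$ we have $|r_0^{*j}(y)|\le C^j|y|^{j-1}/(j-1)!$. Therefore
$$
G(y)=y^\theta h(y),\qquad h\ \mbox{holomorphic in}\ D,\qquad h(0)\ne0
$$
This proves Theorem 2(a).

To study $G$ near the line through $0$ and a point $\omega\ne0$ we put
$$
u(z)=z^\theta\,\frac{h(\omega z)}{h(0)},\qquad \kappa(z)=k(\omega z),\qquad r(z)=t\,\frac{\kappa(z)-\kappa(0)}{z}
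$$
From (\ref{levy}) we get $-\hat G'=(1/s+t\hat k)\hat G$, that is $yG=(1+tk)*G$. After continuation and rescaling this reads
\beq
zu=(1+t\kappa)*u
\label{volt}
\eeq
Comparison of coefficients shows that (\ref{volt}) has only one solution of the form $z^\theta(1+a_1z+\ldots)$. By the derivation property $(\exp_*r)*z^\theta$ is such a solution, hence
\beq
u=(\exp_*r)*z^\theta
\label{uexp}
\eeq
Let $u^\pm$ be the branches of $u$ with $0<\pm\arg z<\pi$. The non-real cuts in the $z$ plane form a closed set disjoint from the real axis. So $u^+$ is holomorphic just above, and $u^-$ just below, the whole real axis.

\medskip\noindent
{\it The jump.} Let $\cD$ be the convolution algebra of Schwartz distributions supported in $[0,\infty)$. We restrict $r$ and $\kappa$ to the ray $z=e^{\ri\phi}x$, $x>0$, and let $\phi\to0\pm$. On every bounded interval they converge as distributions, which defines $r_\pm,\kappa_\pm\in\cD$.

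We can pass to the same limit in (\ref{uexp}). Indeed, split $r$ into its parts with $x<\epsilon$ and $x\ge\epsilon$, where $\epsilon$ is less than the modulus of every pole. On a bounded interval the exponential series of the first part converges uniformly in $x$ and $\phi$, and that of the second part is a finite sum. Since convolution is sequentially continuous in $\cD$, the function $u$ has limits
$$
U_\pm=(\exp_*r_\pm)*x_+^\theta
$$
On $(0,\infty)$ these are the usual boundary values $u^\pm(x\pm\ri0)$; see \cite[\S3.1]{H}.

The difference $r_+-r_-$ is supported at the positive poles $\rho$ of $\kappa$. Its Laplace transform, taken term by term, is the formal series
\beq
\Delta(s)=-2\pi\ri\,t\sum_{\rho>0}\ \mathop{\rm Res}_{z=\rho}\ \frac{e^{-sz}\kappa(z)}{z}
\label{Delta}
\eeq
Let $\Omega$ be the locally finite set of all finite sums of positive poles, including $0$. We define polynomials $p_\xi$ and $q_\xi$, equal to zero for $\xi\notin\Omega$, by
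\beq
e^{\Delta(s)}=\sum_{\xi\in\Omega}p_\xi(s)e^{-\xi s},\qquad
e^{-\Delta(s)}=\sum_{\xi\in\Omega}q_\xi(s)e^{-\xi s}
\label{pq}
\eeq
In particular $p_0=q_0=1$. Since $U_\pm=\exp_*(r_\pm-r_\mp)*U_\mp$, we obtain
\beq
U_+(x)=\sum_{\xi\in\Omega}p_\xi(\partial)U_-(x-\xi),\qquad
U_-(x)=\sum_{\xi\in\Omega}q_\xi(\partial)U_+(x-\xi)
\label{jump}
\eeq

It follows that $u^\pm$ continue analytically across every $x>0$ outside $\Omega$. This is clear to the left of the least positive pole $\rho_1$. Suppose it holds to the left of $j\rho_1$, and let $x<(j+1)\rho_1$, $x\notin\Omega$. For $\xi\in\Omega\setminus\{0\}$ we have $x-\xi<j\rho_1$ and $x-\xi\notin\Omega$. By (\ref{jump}), $U_+-U_-$ is then equal near $x$ to an analytic function $f$. The functions $u^+$ and $u^-+f$ have the same boundary value, so they continue one another \cite[\S3.1]{H}. This completes the induction.

\medskip\noindent
{\it Monodromy.} For real $\xi$ we put
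$$
u_\xi(z)=u^+(z-\xi)
$$
and denote by $T_\xi$ the counterclockwise continuation along a small circle around $\xi$, starting and ending above the axis. Clearly $T_0u_0=\lambda u_0$.

Let $\xi>0$. When $u^+$ crosses the axis to the left of $\xi$ it becomes, by (\ref{jump}),
$$
\sum_{\eta\le\xi}p_\eta(\partial)u^-(z-\eta)\ -\ p_\xi(\partial)u^-(z-\xi)
$$
When we cross back to the right of $\xi$, the sum becomes $u^+$ and $u^-(z-\xi)$ becomes $u_\xi$. Thus $T_\xi u_0=u_0-p_\xi(\partial)u_\xi$.

For the negative axis we mark by a tilde the objects belonging to $-\omega$, so that $u^+(z)=e^{\ri\pi\theta}\tilde u^-(-z)$. A counterclockwise circle around $\xi>0$ which starts below the axis crosses first on the right. There $\tilde u^-$ becomes $\sum_{\eta\le\xi}\tilde q_\eta(\partial)\tilde u^+(z-\eta)$. After the crossing on the left this becomes $\tilde u^-(z)+\lambda\tilde q_\xi(\partial)\tilde u^-(z-\xi)$. Changing the sign of $z$ and translating, we arrive at the rule, valid for all real $\xi$ and $\eta$,
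\beq
T_\xi u_\eta=u_\eta+c_{\xi-\eta}(\partial)\,u_\xi
\label{mono}
\eeq
where
\beq
c_0=\lambda-1,\qquad c_\xi(s)=-p_\xi(s),\qquad c_{-\xi}(s)=\lambda\,\tilde q_\xi(-s)\qquad(\xi>0)
\label{c}
\eeq
If all poles of $k$ are simple, the polynomials $c_\xi$ are constants.

\medskip\noindent
{\it Independence of the translates.} From now on $\omega$ is a pole of $k$, so that $\kappa$ has a pole at $1$. By Titchmarsh's theorem $\cD$ has no zero divisors. Inside its field of fractions let $\cF$ be the subfield of quotients of compactly supported distributions. The Laplace transform embeds $\cF$ in the field of meromorphic functions. Multiplication by $-x$ extends to a derivation which preserves $\cF$ and corresponds to $\rd/\rd s$. We shall use the condition
\beq
U_+\notin\cF
\label{cond}
\eeq

Suppose that (\ref{cond}) fails. The limit of (\ref{volt}) is $xU_+=(1_++t\kappa_+)*U_+$, where $1_+$ is the Heaviside function, the inverse of $\delta'$. Hence $\kappa_+\in\cF$ and
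\beq
t\,\hat\kappa_+=-\frac{E'}{E},\qquad E(s)=s\,\hat U_+(s)
\label{logder}
\eeq
The function $E$ is a quotient of entire functions of exponential type. If it had neither zeros nor poles, Hadamard's theorem would make $E'/E$ constant. Then $\kappa_+$ would be a multiple of $\delta$, which it is not. We have shown:

\smallskip\noindent
(A) {\it If (\ref{cond}) fails, then $\kappa_+\in\cF$, the function $\hat\kappa_+$ has a simple pole, and all residues of $t\hat\kappa_+$ are integers.}

\smallskip\noindent
Now $\kappa_+$ does not depend on $t$. If (\ref{cond}) ever fails, we fix a nonzero residue $\beta$ of $\hat\kappa_+$ and put $t_0=1/|\beta|$; otherwise we put $t_0=1$. In both cases (\ref{cond}) holds for all $t\notin t_0\N$.

The use of the condition lies in the following statement.

\smallskip\noindent
(B) {\it If (\ref{cond}) holds then, possibly after replacing $\omega$ by $-\omega$, the set $\Xi=\{\xi\ne0:\ c_\xi\ne0\}$ is infinite and the functions
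$$
u_0,\qquad w_\xi=c_\xi(\partial)u_\xi\quad(\xi\in\Xi)
$$
are linearly independent over $\C$. No replacement is needed if infinitely many $p_\xi$ are nonzero.}

\smallskip\noindent
To prove it, consider a nontrivial relation $\sum_jb_j(\partial)u^+(z-\xi_j)=0$ with polynomials $b_j$ and distinct $\xi_j$. After a translation all $\xi_j\ge0$. Put $B=\sum_jb_j(\partial)\delta_{\xi_j}\ne0$. Then $B*U_+$ vanishes to the right of $\max\xi_j$, so $U_+\in\cF$, contrary to (\ref{cond}). This proves (B) when infinitely many $p_\xi$ are nonzero.

Suppose that only finitely many are nonzero. The product of the two series (\ref{pq}) is $1$ and $p_{\rho_1}\ne0$. They cannot both be finite, because the product of their last terms would not cancel. Hence infinitely many $q_\xi$ are nonzero, and by (\ref{c}) the set $\Xi$ belonging to $-\omega$ is infinite. Moreover, the first sum in (\ref{jump}) is now finite, so (\ref{cond}) implies $U_-\notin\cF$. As before, this excludes relations between the translates of $u^-$, and therefore between those of $\tilde u^+(z)=e^{\ri\pi\theta}u^-(-z)$. This proves (B).

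\section{The case of general $k$}
Assume that (\ref{cond}) holds, choose the sign of $\omega$ as in (B), and suppose that $G$ is differentially algebraic. By analytic continuation $u_0$ is differentially algebraic too. Among its equations (\ref{ade}) we choose one of least total degree and form the linear operator
\beq
Lv=\sum_{j=0}^M\frac{\partial P}{\partial f^{(j)}}\big(z;u_0,\ldots,u_0^{(M)}\big)\,v^{(j)}
\eeq
At least one partial derivative of $P$ is a nonzero polynomial. It has lower degree than $P$, so it does not vanish on $u_0$. Thus $L\ne0$, and the solutions of $Lv=0$ just above the real axis form a space of dimension at most $M$.

For a finite set $J\subset\Xi$ let $W_J$ be the span of $u_0$ and the $w_\xi$ with $\xi\in J$. We call $J$ {\it good} if some of the operators $T_\xi$ preserve $W_J$ and generate on it a group $\cG$ under which the line $\C u_0$ has an infinite orbit.

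Let $J$ be good. The solutions of $P=0$ in $W_J$ form an algebraic subset of $W_J$. It is invariant under $\cG$, because the coefficients of $P$ are single-valued. It is therefore invariant under the Zariski closure $\overline\cG$, and contains $e^{\epsilon X}u_0$ for every $X$ in the Lie algebra of $\overline\cG$. Differentiation at $\epsilon=0$ gives $L(Xu_0)=0$. If every $Xu_0$ were a multiple of $u_0$, the identity component of $\overline\cG$ would fix the line $\C u_0$. This component has finite index, so the orbit of the line would be finite. Hence $W_J$ contains a solution of $Lv=0$ which is not a multiple of $u_0$.

By (B), the solutions obtained from pairwise disjoint good sets are linearly independent, so there are at most $M$ such sets. This gives our criterion:

\smallskip\noindent
(C) {\it If (\ref{cond}) holds and $\Xi$ contains infinitely many pairwise disjoint good sets, then $G$ is not differentially algebraic.}

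\medskip\noindent
{\it Integer or irrational $\theta$.} For $\xi\in\Xi$ the rule (\ref{mono}) gives $T_\xi u_0=u_0+w_\xi$ and $T_\xi w_\xi=\lambda w_\xi$, so that
\beq
T_\xi^{\,j}u_0=u_0+\left(1+\lambda+\ldots+\lambda^{j-1}\right)w_\xi
\label{powers}
\eeq
If $\lambda=1$, or if $\lambda$ is not a root of unity, these vectors span distinct lines. Every one-point subset of $\Xi$ is then good, and Theorem 2(b) follows.

\medskip\noindent
{\it Rational $\theta$ and simple poles.} It remains for Theorem 2(c) to treat a root of unity $\lambda$ of order at least $3$. We show that every four-point set $J\subset\Xi$ is good. The $c_\xi$ are constants, so $W_J$ has the basis $u_\xi$, $\xi\in J\cup\{0\}$. By (\ref{mono}) the five corresponding operators $T_\xi$ preserve $W_J$. Each of them is a complex reflection with root $u_\xi$ and eigenvalue $\lambda$. Let $\cG$ be the group they generate, and suppose that the orbit of $\C u_0$ is finite.

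A subgroup of finite index then fixes every line of the orbit. By (\ref{powers}) with $j=0,1,2$, it fixes three distinct lines in each plane spanned by $u_0$ and $u_\xi$, so it consists of scalars. Their determinants are powers of $\lambda$, so there are finitely many of them. Hence $\cG$ is finite and preserves a positive Hermitian form.

Since $T_\xi u_0\ne u_0$, no root $u_\xi$ is orthogonal to $u_0$, and it follows that $\cG$ is irreducible. By the classification of Shephard and Todd \cite{ST}, a finite irreducible reflection group in dimension $5$ is $S_6$, $G_{33}$ or a monomial group $G(m,p,5)$. In the first two all reflections have order $2$. In the last all reflections of higher order are diagonal, so they cannot generate an irreducible group. This contradiction proves Theorem 2(c).

\medskip\noindent
{\it Rational jump densities.} A rational probability density on $(0,\infty)$ is regular at $0$ and has a pole elsewhere. So in Theorem 2(d) we have $\theta=0$, and it is enough to verify (\ref{cond}) for all $t$. The distribution $\kappa_+$ is tempered, and for $s>0$ its Laplace transform is $\int e^{-sz}\kappa(z)\,\rd z$ along a ray slightly above the positive axis. We continue this function once around $s=0$ by turning the ray in the opposite direction. It changes by $\pm2\pi\ri$ times the sum of all residues of $e^{-sz}\kappa(z)$, which is a nonzero exponential polynomial. The transform is therefore not meromorphic in the plane, so $\kappa_+\notin\cF$, and (A) gives (\ref{cond}). This completes the proof of Theorem 2.

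\section{The case of large $a$ and $n$}
We now take $k$ from (\ref{kM}), so that $\theta=t=1/\al$, and show that there are no exceptional values. We choose $\omega=2\pi\ri$. Then
$$
\frac{\kappa(z)}{z}=\frac{2\pi\ri}{e^{2\pi\ri z}-1}
$$
has period $1$. Take $N\in\cD$ with $xN=\kappa_+$ (a finite part at the origin). By periodicity $(\delta-\delta_1)*N$ is supported in $[0,1]$, so $N\in\cF$ and $\hat\kappa_+=-\hat N'$. The derivative of a meromorphic function has no simple poles. By (A), condition (\ref{cond}) holds for every $\al$.

For both signs of $\omega$ the residue of $\kappa(z)/z$ at each positive integer is $1$. Formula (\ref{Delta}) gives
$$
\Delta(s)=\tilde\Delta(s)=-2\pi\ri\theta\,\frac{e^{-s}}{1-e^{-s}}
$$
and for $m\in\N$
\beq
p_m=\sum_{j=1}^m\binom{m-1}{j-1}\frac{(-2\pi\ri\theta)^j}{j!},\qquad \tilde q_m=\overline{p_m}
\label{pm}
\eeq
Infinitely many $p_m$ are nonzero, since $e^{\Delta}$ is not a polynomial in $e^{-s}$. Thus (B) holds with our choice of $\omega$. For irrational $\theta$ the conclusion follows from (\ref{powers}) and (C).

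Let $\theta$ be rational. By (\ref{pm}) the number $|p_m|^2$ is a nonconstant polynomial in $\pi$ with rational coefficients. By Lindemann's theorem it is transcendental, and in particular it is nonzero. In the basis $u_0,w_m$ we have
$$
T_0=\begin{pmatrix}\lambda&d\\0&1\end{pmatrix},\qquad
T_m=\begin{pmatrix}1&0\\1&\lambda\end{pmatrix},\qquad d=c_mc_{-m}=-\lambda|p_m|^2
$$
The product $T_0T_m$ has determinant $\lambda^2$ and trace $\lambda(2-|p_m|^2)$. The ratio $\mu$ of its eigenvalues therefore satisfies
\beq
\mu+\mu^{-1}+2=\left(2-|p_m|^2\right)^2
\eeq
so $\mu$ is not a root of unity. The vector $u_0$ is not an eigenvector, because $T_0T_mu_0=(\lambda+d)u_0+w_m$. Hence the vectors $(T_0T_m)^ju_0$ span distinct lines, and every set $\{m\}$, $m\in\N$, is good. Criterion (C) proves Theorem 1 for the CDF. An equation for the density would also be an equation for the CDF, so the proof is complete.

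\section{Explicit cases}
{\it Finite samples.} We say that a function is expressible by quadratures if it is obtained from rational functions by finitely many arithmetic operations, solutions of polynomial equations, exponentiations and integrations. For finite $n$ the question is settled by the known theory of hypergeometric equations.

Put $b=1/a$, and let $g$ be the density of $Y$. By (\ref{lap}) we have $(s+b)^n\hat g(s)=s^n\hat g(s-1)$, that is $(\partial+b)^ng=\partial^n(e^yg)$. For $f=e^yg$, as a function of $x=e^{-y}$, this becomes
\beq
\vartheta^nf=x\,(\vartheta+1-b)^nf,\qquad \vartheta=x\frac{\rd}{\rd x}
\label{hyp}
\eeq
So $G_a(n;\si)$ is always differentially algebraic. It is elementary in two cases. For $n=1$ the CDF of $Y$ is $(1-e^{-y})^b$. For $b\in\N$ the transform $\hat g$ is rational, and $g$ is an exponential polynomial.

Suppose that $n\ge2$ and $b\notin\N$. Then the monodromy group of (\ref{hyp}) is irreducible \cite{BH}, so its differential Galois group is irreducible and hence reductive. If an irreducible equation has a nonzero solution by quadratures, the identity component of its Galois group is solvable \cite[\S1.5]{PS}. Here it would be a torus, and the group would contain no unipotent element other than the identity. But all $n$ exponents of (\ref{hyp}) at $x=0$ are zero, so the monodromy there is a unipotent Jordan block of size $n$. Therefore {\it $G_a(n;\si)$ is expressible by quadratures if and only if $n=1$ or $1/a\in\N$.}

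\medskip\noindent
{\it Exceptional times.} The finite sample law is itself of the form (\ref{levy}), with
$$
k(x)=\frac{1-e^{-bx}}{e^x-1},\qquad t=n
$$
Taking $b$ irrational we see that the progression $t_0\N$ cannot be omitted from Theorem 2.

The value $\lambda=-1$ is also a true exception to the argument of Section 4. Let $Z$ be a standard exponential variable. Then $Z-1-\ln Z$ has the Laplace transform $e^s\Gamma(1+s)(1+s)^{-1-s}$, which is (\ref{levy}) with
$$
k(x)=\frac1{e^x-1}-\frac{e^{-x}}{x},\qquad t=1,\qquad\theta=\frac12
$$
Condition (\ref{cond}) holds by (A): the periodic term gives an element of $\cF$, while the transform of the other term has a logarithmic branch point. Nevertheless the CDF is differentially algebraic. It equals $e^{-z_1}-e^{-z_2}$, where $z_1<z_2$ are the roots of $z-1-\ln z=y$, and both roots satisfy $(z-1)z'=z$.

\medskip\noindent
{\it The expansion in $1/\al$.} With $y=\si/\al$ and $\theta=1/\al$, Meissner writes
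\beq
G_\infty(\al;\si)=\left(1-e^{-y}\right)^\theta R(y),\qquad R(y)=1+\sum_{j\ge2}\theta^jf_j(y)
\eeq
and computes $f_2$. By (\ref{series}) the function $R$ is analytic in $\theta$ for $|\theta|<1$. In contrast with Theorem 1, {\it every $f_j$ is expressible by quadratures.}

To see this, let $g$ now be the limiting density of $Y$. From $\psi(1+s)=\psi(s)+1/s$ we get $\hat g(s-1)-\hat g(s)=(e^{\theta/s}-1)\hat g(s)$. We expand the exponential and invert the transform term by term. The term linear in $\theta$ cancels the derivative of $(1-e^{-y})^\theta$, and we are left with
\beq
R'(y)=\frac{1}{e^y-1}\sum_{j\ge2}\frac{\theta^j}{j!\,(j-2)!}\int\limits_0^y(y-v)^{j-2}\left(\frac{1-e^{-v}}{1-e^{-y}}\right)^{\theta}R(v)\,\rd v
\label{rec}
\eeq
The initial value is $R(0)=e^{-\gamma\theta}/\Gamma(1+\theta)$, because $s^\theta\hat g(s)\to e^{-\gamma\theta}$ as $s\to\infty$. Comparing powers of $\theta$ we obtain each $f_j$ from the preceding ones by finitely many integrations. The first step is $f_2'=y/(2(e^y-1))$ with $f_2(0)=-\pi^2/12$, in agreement with \cite{M}. The next step gives
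\beq
f_3(y)=\frac{\zeta(3)-{\rm Li}_3\left(1-e^{-y}\right)}{2}-\frac1{12}\int\limits_y^\infty\frac{x^2\,\rd x}{e^x-1}
\eeq

\section{Conclusions}
The null density of the test satisfies a linear differential equation for every finite sample, and every coefficient in the expansion of the limiting CDF is given by quadratures. The limiting CDF itself satisfies no algebraic differential equation with coefficients meromorphic in the plane. For a general meromorphic L\'evy density with a nonzero pole we have confined the exceptional times to a countable set, and to two arithmetic progressions if the poles are simple. We have not determined all the laws for which exceptions occur.

\begin{thebibliography}{99}
\bibitem{M} K.A. Meissner, {\it A tail sensitive test for cumulative distribution functions}, arXiv:1206.4000.
\bibitem{AJ} D.J. Aldous and S. Janson, {\it The critical beta-splitting random tree III: the exchangeable partition representation and the fringe tree}, arXiv:2412.09655.
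\bibitem{BKKK} J. Burridge, A. Kuznetsov, M. Kwa\'snicki and A.E. Kyprianou, {\it New families of subordinators with explicit transition probability semigroup}, arXiv:1402.1062.
\bibitem{G} S. Gerhold, {\it Can there be an explicit formula for implied volatility?}, arXiv:1211.4978.
\bibitem{ADH} B. Adamczewski, T. Dreyfus and C. Hardouin, {\it Hypertranscendence and linear difference equations}, J. Amer. Math. Soc. {\bf 34} (2021) 475.
\bibitem{Kh} A. Khovanskii, {\it Topological Galois Theory}, Springer, 2014.
\bibitem{MS} C. Mitschi and D. Sauzin, {\it Divergent Series, Summability and Resurgence I}, Lecture Notes in Mathematics 2153, Springer, 2016.
\bibitem{WZ} R.-H. Wang and M.X.X. Zhong, {\it Pattern-avoiding permutations and differential transcendence}, arXiv:2612.26140.
\bibitem{H} L. H\"ormander, {\it The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
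\bibitem{ST} G.C. Shephard and J.A. Todd, {\it Finite unitary reflection groups}, Canad. J. Math. {\bf 6} (1954) 274.
\bibitem{BH} F. Beukers and G. Heckman, {\it Monodromy for the hypergeometric function ${}_nF_{n-1}$}, Invent. Math. {\bf 95} (1989) 325.
\bibitem{PS} M. van der Put and M.F. Singer, {\it Galois Theory of Linear Differential Equations}, Springer, 2003.
\end{thebibliography}

\end{document}
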